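# Linkage and the Complexity of Approximating MAP Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP asks for a most probable instantiation of some variables of a Bayesian network after the remaining variables are summed out. The standard guarantees for it cost time exponential in the constrained treewidth, or doubly exponential in the ordinary treewidth $w$. This paper asks which network structures require such costs. We introduce a structural parameter $\ell$, called linkage, and show that an instance of size $N$ can be approximated within $1+\epsilon$ in time $(N/\epsilon)^{\mathrm{poly}(w+\ell)}$.

We then show that this is optimal, up to a polynomial in the exponent, for each structure individually. If 3SAT on $k$-bit formulas needs circuits of size $2^{k^{\Omega(1)}}$, then approximating the MAP value within a factor of 2 needs circuits of size $2^{(w+\ell)^{\Omega(1)}}$. The lower bound requires a sufficiently large constant number of states per variable and, for Bayesian networks, observed leaves. It places no restriction on degrees or family sizes. Under the same assumptions, we obtain corresponding bounds for exponentially large approximation factors.

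## 1. Introduction

A MAP query divides the unobserved variables of a Bayesian network into *MAP variables*, over which we maximize, and *hidden variables*, over which we sum. Our subject is how the structure of the network, together with this division, determines the cost of approximating the answer.

For computing the probability of evidence, the relevant parameter is treewidth. Small treewidth gives an efficient algorithm, and large treewidth causes hardness on every graph, under suitable complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008; see also Marx, 2010). Park and Darwiche (2004) showed that MAP behaves differently. Variable elimination must remove the hidden variables first, and the resulting constrained width can be large even on polytrees. They asked whether a different algorithm could escape this cost, and exhibited polytrees on which even rough approximation is NP-hard. They then developed local search methods whose steps are exponential only in the unconstrained width, but which carry no guarantee.

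Guarantees are sometimes possible. De Campos (2011) gave a fully polynomial approximation scheme when both the treewidth and the number of states are bounded, and Mauá and de Campos (2012) developed an anytime algorithm along similar lines. The degree of the polynomial is exponential in the treewidth. A doubly exponential dependence is known to be necessary for problems with one quantifier alternation (Lampis & Mitsou, 2017), but the proof uses specially constructed graphs. These results do not say what can be achieved on a given structure.

We answer that question up to a polynomial in the exponent, for variables with sufficiently many states and under a circuit lower bound for 3SAT. There are two sources of hardness. One is large treewidth. The other is a large set of MAP variables that cannot be split apart by conditioning on a few hidden variables, which is what linkage measures. When both are absent, variable elimination with a simple pruning rule is efficient. When either is present, satisfiability can be encoded in the parameters of the given structure.

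Section 2 defines linkage and states the results. Section 3 gives the algorithm, and Section 4 gives the lower bound. Section 5 concludes, and Appendix A contains the longest graph-theoretic argument.

## 2. MAP Complexity by Structure

### 2.1 Review of Structures and Widths

A *structure* $\mathcal S$ consists of variables with $d\ge2$ states each, a division of them into MAP and hidden variables, and a list of scopes that covers all variables. An *instance* supplies a potential $\phi$ for each scope, given as a table of nonnegative integers. Its value is

$$M=\max_{\mathbf x}\sum_{\mathbf y}\prod_\phi\phi(\mathbf x,\mathbf y),$$

where $\mathbf x$ instantiates the MAP variables and $\mathbf y$ the hidden ones. We write $n$ for the total number of table entries and $N\ge n$ for the length of the instance in bits. A number $M'$ approximates $M$ within a factor $r$ if $M/r\le M'\le rM$.

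The *interaction graph* joins variables that share a scope. Its treewidth is $w$, and $H$ is its subgraph on the hidden variables. The *constrained width* $w_c$ is the least width of an elimination order that removes the hidden variables first.

A *dtree* (Darwiche, 2001) is a binary tree whose leaves are the potentials. The *context* of a node is the set of variables that occur both below it and elsewhere. A dtree with contexts of size at most $w+1$ is obtained from an optimal tree decomposition, which can be found in time $n^{O(w+1)}$ (Arnborg, Corneil, & Proskurowski, 1987).

A Bayesian network with evidence gives a structure whose scopes are its families with the observed variables removed. Clearing denominators turns its tables into an instance.

Conversely, suppose that all leaves are observed. Then every instance arises, up to a known factor, from a network with the same graph and one additional state $\bot$. Divide each table by a number exceeding its sum, give the missing probability to $\bot$, and force a variable to be $\bot$ whenever a parent is. The evidence excludes $\bot$ everywhere. Our lower bounds therefore apply to such networks.

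### 2.2 Linkage

Let $m$ be a positive integer. A set $T$ of at least $m$ potentials is **$m$-linked** if the following hold.

1. A different MAP variable can be chosen from the scope of each member of $T$.
2. Whenever all the potentials are divided into two sides, with at least $|T|/m$ members of $T$ on each side, the hidden variables occurring on both sides have at least $m$ joint instantiations.

The **linkage** $\ell$ is the largest $m$ for which such a set exists, or 0 if there is none. An $m$-linked set is also $m'$-linked for $m'<m$. Adding the state $\bot$ changes the linkage at most polynomially.

If $\ell\ge3$, then

$$\ell\le\min\{d^{w+1},\,3w_c\}.$$

The first bound holds because some dtree node has between one third and two thirds of $T$ below it. For the second, some component of $H$ must touch more than a third of $T$, since otherwise we could split $T$ without sharing any hidden variable. Eliminating this component creates a potential over all of its MAP neighbors.

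### 2.3 Main Results

We count the inputs of a circuit as part of its size.

**Theorem 1** *There are absolute constants $d_0,c,C>0$ such that the following hold for every structure $\mathcal S$.*

*(a) For $0<\epsilon\le1$, a single deterministic algorithm finds an instantiation of value at least $M/(1+\epsilon)$ in time $(N/\epsilon)^{(w+\ell+2)^C}$.*

*(b) Suppose that $d\ge d_0$, and that a Boolean circuit of size $S$ approximates $M$ within a factor of 2 on all instances of $\mathcal S$ with $n^C$-bit entries. Then 3SAT on formulas of at most $(w+\ell)^c$ bits has circuits of size $S^C$.*

The circuit in (b) may be tailored to $\mathcal S$ by unlimited preprocessing. To obtain a lower bound, we use the following assumption.

> **Hypothesis.** For some $\gamma>0$ and all large $k$, 3SAT on $k$-bit formulas requires circuits of size $2^{k^\gamma}$.

**Corollary 2** *Assume the Hypothesis, and consider any family of structures with $d\ge d_0$. The MAP value can be approximated within a factor of 2 in quasi-polynomial time if and only if $w+\ell\le(\log n)^{O(1)}$ throughout the family. In that case the factor $1+1/N$ is also achievable in quasi-polynomial time.*

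*Proof:* Sufficiency is part (a). A quasi-polynomial algorithm gives circuits with $\log S\le(\log n)^{O(1)}$, so necessity follows from (b). $\square$

Two examples with fixed $d\ge d_0$ show what linkage adds. Let $a=\lceil\log_2k\rceil$, and let all potentials be pairwise.

First, take an $a\times k$ grid of hidden variables and attach one MAP variable to each column. A division sharing fewer than $a$ variables leaves a whole row, and hence all but fewer than $a$ columns, on one side. Thus $\ell\ge\lfloor k/a\rfloor$.

Second, take an $a\times a$ hidden grid, hang a hidden path from each vertex, and attach $k$ MAP variables to distinct vertices of these paths. Cutting the path that holds the most members of $T$ shows that $\ell\le\max\{d,3a^2\}$.

Both structures have $w=\Theta(\log k)$ and $w_c=\Theta(k)$. The second can be approximated in quasi-polynomial time, while the first needs time $2^{k^{\Omega(1)}}$ under the Hypothesis.

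We can also say how much accuracy is lost when the linkage is too large for the available time. The *restriction* of $\mathcal S$ to a set of variables deletes all other variables from the scopes. Let $\nu_m$ be the largest number of disjoint sets of variables whose restrictions each have linkage at least $m$.

**Theorem 3** *With suitable absolute constants, the following hold for every structure and every $m\ge1$.*

*(a) After preprocessing that depends only on $\mathcal S$ and $m$, the value $M$ can be approximated within a factor $2d^{2(w+1)\nu_m}$ in time $N^{(w+m+2)^C}$.*

*(b) Suppose that $d\ge d_0$ and $\nu_m\ge1$. If a circuit as in Theorem 1(b) achieves the factor $2^{\nu_m}$, then 3SAT on formulas of at most $m^c$ bits has circuits of size $S^C$.*

The polytree of Park and Darwiche is a hidden chain with $k$ MAP parents. It has $\nu_m=\lfloor k/m\rfloor$ for $m\le d$. Taking $m=d$ to be a small power of $k$ gives a nonuniform form of their inapproximability theorem.

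## 3. Approximating MAP when Linkage is Small

### 3.1 Elimination with Pruning

The algorithm propagates sets of messages, as do those of de Campos (2011) and Mauá and de Campos (2012). What is new is the bound on the size of these sets. The algorithm does not need to know $\ell$.

Fix a dtree with contexts of size at most $w+1$. An instantiation of the MAP variables below a node produces a *message*, which has two parts. The first is the instantiation restricted to the context. The second is the table over the hidden context obtained by multiplying the potentials below the node and summing out their other hidden variables.

Let $\eta=\epsilon/(4n)$. Two messages are *close* if their first parts agree and their tables agree entrywise within a factor $1+\eta$. Working upward, the algorithm builds a list at each node as follows.

1. At a leaf, generate all messages. At an internal node, combine every pair of messages from the children's lists whose first parts are compatible.
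2. Scan the generated messages, keeping each one unless it is close to one already kept. Store an instantiation that produces it.

Consider a node whose subtree has $j$ nodes. By induction, for every message there is a kept message with the same first part whose table is at least $(1+\eta)^{-j}$ times as large. Since $(1+\eta)^{2n}\le1+\epsilon$, the best instantiation at the root is good enough. All numbers have $O(N^2)$ bits, so Theorem 1(a) follows from the next lemma.

### 3.2 Bounding the Number of Messages

**Lemma 4** *Every pruned list has at most $(N/\epsilon)^{\mathrm{poly}(w+\ell+2)}$ members.*

*Proof:* Put $m=\ell+2$, and let $a$ be the largest integer with $d^a<m$. By Theorem 3.1 of Geelen and Joeris (2016), $H$ has a tree decomposition with two properties:

- Adjacent bags share at most $a$ vertices.
- For every bag and every separation of $H$ of order $e\le a$, one side, including the separator, contains at most $e$ vertices of the bag.

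Fix a dtree node, and let $A$ be the set of potentials below it. Root the tree decomposition. Mark its root and one bag containing each hidden context variable, and close the marked set under least common ancestors. At most $2(w+2)$ bags are marked. Let $U$ be their union.

Each component of the unmarked part of the tree is adjacent to at most two marked bags. At most $2(w+2)$ components are adjacent to two. For each of those, call its intersection with $U$ a *special set*. A special set has at most $2a$ elements.

Define the *attachment* of a potential in $A$ to be its hidden scope, if this lies in $U$. Otherwise the scope meets exactly one component of $H-U$, and the attachment is the neighborhood of that component. This neighborhood has size at most $2a$. The component contains no context variable, so all potentials touching it belong to $A$. In either case, the attachment lies in a marked bag or a special set.

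Group together potentials with the same attachment when it has size at most $2a$, and call these groups *small*. Every other potential forms a group by itself. Once the MAP variables are fixed, multiplying a small group and summing out its variables outside $U$ gives a table with at most $d^{2a}<m^2$ entries.

For each marked bag, take a maximal matching between the groups attached inside it and the MAP variables they contain. We claim that it has fewer than $2m^2$ pairs. Otherwise, choose a set $T$ of $2m^2$ potentials from different matched groups, each containing the matched variable.

Consider a division of the potentials that shares at most $a$ hidden variables. It defines a separation of $H$, so one side mentions at most $a$ variables of the bag. A member of $T$ on this side either touches a component of $H-U$ containing a shared variable, or has its attachment among those $a$ variables. There are at most $a$ members of the first kind and $2^a$ of the second. Since $a+2^a<2m=|T|/m$, the set $T$ is $m$-linked. This contradiction proves the claim.

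Now record the following about an instantiation of the MAP variables.

- Record the values of the MAP context, of all matched variables, and of all MAP variables in matched groups that are not small.
- For each small group that is matched or attached inside a special set, record its table, rounding positive entries down to powers of $(1+\eta)^{1/n}$.

There are at most $4^a<m^2$ groups for each special set. Hence we record $\mathrm{poly}(w+m)$ items, each with $\mathrm{poly}(N/\epsilon)$ possible values. By maximality of the matchings, the recorded variables determine every other group exactly.

A message table is a sum of products of at most $n$ group entries. Instantiations with the same record therefore produce close messages, and a pruned list contains at most one of them. $\square$

### 3.3 Large Approximation Factors

*Proof of Theorem 3(a):* Root a tree decomposition of the interaction graph of width $w$. Repeatedly choose a lowest node for which the unused variables in its subtree have a restriction of linkage at least $m$. Mark the node and declare those variables used. This happens at most $\nu_m$ times.

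Close the marked set under least common ancestors, and let $Y$ be the union of its bags. Then $|Y|\le2(w+1)\nu_m$. Every component of the interaction graph minus $Y$ has at most $2(w+1)$ neighbors in $Y$. Its restriction has linkage less than $m$, because we chose lowest nodes and restriction cannot increase linkage.

Turn the hidden variables of $Y$ into MAP variables. The new value lies between $M/d^{|Y|}$ and $M$. By Theorem 1(a), it suffices to show that the new structure has no $m'$-linked set, where $m'=2\max\{m,6(w+1)\}$.

Suppose $T$ is such a set. As in Section 2.2, one hidden component touches more than a third of $T$. It then touches at least two thirds, since its potentials share no hidden variable with the rest. This hidden component lies in a component $V$ of the interaction graph minus $Y$. Discard those of its members of $T$ whose chosen MAP variable is in $Y$. We lose at most $2(w+1)\le|T|/6$ of them, leaving a set $T'$ with $|T'|\ge|T|/2$.

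Take a division with at least $|T'|/m\ge|T|/m'$ members of $T'$ on each side. Move all potentials not touching the hidden component to one side. The shared hidden variables now all lie in that component, and they have at least $m'$ joint instantiations. Thus $T'$ is $m$-linked in the restriction to $V$, a contradiction. $\square$

## 4. Approximating MAP when Linkage is Large

In the reduction of Park and Darwiche, a hidden variable with many states selects a clause, and each MAP variable tests the selection. We must imitate this inside an arbitrary graph, using a bounded number of states per vertex. Given connectivity $s$, we need a selection of $\Omega(s)$ bits to reach $2^{\Omega(s)}$ MAP variables.

The closest structure theorem is that of Geelen and Joeris (2016), which finds the unavoidable minors of very large highly connected sets. Its bounds are too large for our purpose. We proceed differently, using the hidden variables to compute as well as to copy.

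### 4.1 From Structures to Graphs

Let $\Gamma$ be a graph with a set $T$ of vertices called *terminals*. We write $\partial U$ for the neighbors of $U$ outside $U$.

A *model* with $K$ states assigns nonnegative integer weights to the states of each vertex and to the pairs of states on each edge. The weights at a terminal $u$ may depend on a bit $x_u$. Let $F(x)$ be the sum, over all state assignments, of the product of the weights.

We say that $(\Gamma,T)$ has *capacity* $m$ if the following holds for every cubic graph $G$ with at most $m$ vertices. We can identify the vertices of $G$ with distinct terminals, and construct a model and an integer $\Lambda\ge1$, so that

$$\Lambda\,\mathrm{cut}_G(x)\le F(x)\le\Lambda\,(\mathrm{cut}_G(x)+1)\quad\text{for all }x.$$

The construction must take time polynomial in the size of $\Gamma$, given polynomially many bits of advice that do not depend on $G$.

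**Theorem 5** *There are absolute constants $K,c_1,s_0>0$ with the following property. Let $s\ge s_0$ and $q\ge1$ be integers. Suppose that $\Gamma$ has treewidth at most $2^{c_1s}$, that $|T|\ge2^sq$, and that*

$$q\le|U\cap T|\le|T|/2\quad\Longrightarrow\quad|\partial U|\ge s.\tag{1}$$

*Then $(\Gamma,T)$ has capacity $2^{c_1s}$ with $K$ states.*

We first derive the lower bounds from this theorem.

*Proof of Theorems 1(b) and 3(b):* We map a formula of $(w+\ell)^c$ bits to an instance and a threshold $\tau>0$. We will have $M\ge5\tau$ if the formula is satisfiable, and $M\le\tau$ otherwise. The map takes time polynomial in $n$, given advice, which proves Theorem 1(b). By decreasing $c$, we may assume that $w+\ell$ is large. Let $\delta>0$ be a small constant.

Suppose first that $w\ge\ell^\delta$. The interaction graph has a square grid minor of side $w^{\Omega(1)}$ (Chekuri & Chuzhoy, 2016). Force the variables in each branch set to agree. Let row $i$ carry the value of the $i$th Boolean variable, and let column $j$ carry a flag recording whether clause $j$ has been satisfied so far. Require all final flags to be true. These are pairwise constraints on four states, and $M\ge1$ or $M=0$ according to whether the formula is satisfiable.

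Now suppose that $w<\ell^\delta$. Max-Cut is APX-hard on cubic graphs (Alimonti & Kann, 2000). Hence 3SAT reduces to distinguishing a maximum cut of at least $(1+\alpha)k$ from one of at most $k-1$, for a constant $\alpha>0$. Choose $\rho$ with $(1+\alpha)^\rho\ge5$, and put

$$d_0=\max\{4,K^\rho\},\qquad s=\lfloor\tfrac12\log_{d_0}\ell\rfloor,\qquad r=\min\{s,\lfloor\log_{d_0}d\rfloor\}.$$

Let $T$ be $\ell$-linked and let $q=\lceil|T|/\ell\rceil$. The vertices of $\Gamma$ are the members of $T$ and $r$ copies of each hidden variable. For each potential, form a clique on the copies of its hidden variables, together with the potential itself if it belongs to $T$. The treewidth is at most $s(w+1)\le2^{c_1s}$ when $\delta$ is small enough. Also $|T|\ge2^sq$.

Suppose $U$ violates (1). Divide the potentials according to whether their cliques meet $U$. The two sides contain at least $q$ and at least $|T|/2-s\ge|T|/\ell$ members of $T$. They therefore share $e\ge\log_d\ell$ hidden variables, and in particular $e\ge1$. All copies of these variables lie in $\partial U$, so $|\partial U|\ge er\ge s$. This is a contradiction, and Theorem 5 applies.

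Take $\rho$ independent copies of the resulting model with the same bits $x$. This gives $F(x)^\rho$ using at most $d_0$ states. Let each hidden variable store the states of its $r$ copies, and give its unused states weight zero. Multiply each weight into a potential containing the variables concerned. Sum out the state of each terminal inside its own potential, and read its bit from its chosen MAP variable. The threshold is $\tau=(\Lambda k)^\rho$.

For Theorem 3(b), encode the same formula in each of the $\nu_m$ disjoint restrictions, and fix all other variables. The values multiply, giving a gap of $5^{\nu_m}>(2^{\nu_m})^2$. $\square$

The rest of this section proves Theorem 5. We assume that $s$ is large, and all implicit constants are absolute. Put

$$\sigma=\lfloor s/20000\rfloor,\qquad g=2^\sigma.$$

We take $c_1$ small enough that the treewidth is at most $g^{1/200}$. A vertex set is *heavy* if it contains at least $q$ terminals, and *light* otherwise. A list of vertex sets has *congestion* $t$ if no vertex lies in more than $t$ of them.

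### 4.2 Computing with Hidden Variables

A *bus* is a list of connected vertex sets, called *wires*, with congestion $O(1)$. We require that for every matching of the wires, the matched pairs can be joined by paths with congestion $O(1)$.

A bus with $b$ wires can evaluate any circuit of $O(b)$ gates using $O(1)$ states per vertex. Make the fan-in and fan-out at most two, and assign $O(1)$ gates to each wire in any desired way. All vertices of a wire store the input and output values of its gates. The connections between gates form $O(1)$ matchings, and we send one bit along each of the corresponding paths. Weights in $\{0,1\}$ enforce all of this. Each accepted input then has exactly one valid state assignment.

We use the following result of Ishai, Kushilevitz, Ostrovsky, and Sahai (2008). For every $b$, there is a pairwise independent family of functions $\{0,1\}^b\to\{0,1\}^b$ whose members have circuits of size $O(b)$.

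### 4.3 Many Terminals around a Few Vertices

A *fan* consists of a set $X$ of at most $g^{1/100}$ vertices and $g$ disjoint connected sets outside $X$, called *readers*. Each reader $u$ contains a terminal and is assigned a set $I_u$ of its neighbors in $X$. The sets $I_u$ must be distinct.

**Lemma 6** *Given a fan, there are a bus with $O(|X|)$ wires and at least $\sqrt g$ readers with distinct addresses of equal size. An address is a set of wires, each adjacent to the reader.*

*Proof:* We may assume $|I_u|\le\sigma$, since a larger set can be replaced by an unused subset of any $\sigma$ of its elements.

Build a graph $J$ on $X$ by scanning the readers. If $I_u$ contains a nonadjacent pair, add that edge and reserve $u$ to realize it. At most $|X|^2$ readers are reserved, and the remaining sets $I_u$ are cliques of $J$. Disjoint paths in $J$ yield disjoint paths in $\Gamma$.

For $Y\subseteq X$, let $f(Y)$ count the distinct traces $I_u\cap Y$ of the remaining readers. Given $\beta\ge3$, choose a nonempty $Y$ maximizing $f(Y)/|Y|^\beta$. Write $W=|Y|$ and $\Delta=W^{1-1/\beta}$. Provided $f(Y)>W\ge2$, we claim that $J[Y]$ has minimum degree at least $\Delta$ and connectivity at least $\Delta/3$.

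Let $Y_v$ be the set of neighbors of $v$ in $J[Y]$. Since traces are cliques, $f(Y)\le f(Y-v)+f(Y_v)$. Maximality gives $f(Y-v)\le(1-1/W)f(Y)$, so $f(Y_v)\ge f(Y)/W>1$. Applying maximality again gives $|Y_v|\ge\Delta$.

Next, suppose a separator has $z\le\Delta/3$ vertices, and the smaller side has $\xi W$ further vertices, where $0<\xi\le1/2$. The degree bound gives $\xi W\ge2z$. Every trace lies within one side together with the separator. Hence $1\le(1-\xi)^\beta+(3\xi/2)^\beta$, which is false for $\beta\ge3$. This proves the claim.

Apply the claim with $\beta=10$. Then $f(Y)\ge g^{0.9}/2$, so its proviso holds. There are two cases.

*Case $W\le\sigma^{10}$.* Apply the claim again inside $Y$, with $\beta=\lceil\log_2W\rceil$. This loses a factor of at most $2^{O(\log^2\sigma)}$ in the number of traces, and the new set has $\Delta\ge W/2$. Make each of its vertices a wire, and call that vertex the wire's center. The traces are the addresses.

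*Case $W>\sigma^{10}$.* Sampling vertices with probability $W^{-0.1}$ shows that there is a set of at most $2\Delta$ centers such that every vertex of $Y$ has at least $W^{0.7}$ neighboring centers. In each of four layers, let every vertex independently choose a random neighboring center. The resulting stars, realized in $\Gamma$, are the wires.

The address of a trace consists of the wires chosen by its elements. A vertex outside the trace has all four of its choices in this address with probability at most $(\sigma/W^{0.7})^4\le W^{-2}$. Thus the trace can be recovered from its address with probability at least $1-1/W$, as with a Bloom filter (Bloom, 1970). Some choice therefore gives distinct addresses to half of the traces.

In both cases there are at most $2\Delta$ centers, with at most four wires per center. A $10k$-connected graph has disjoint paths joining any $k$ disjoint pairs of vertices (Thomas & Wollan, 2005). Any matching of wires can therefore be routed in $O(1)$ rounds of disjoint paths, so the wires form a bus. Keeping the most common address size leaves at least $\sqrt g$ readers. $\square$

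**Lemma 7** *If there is a fan, then $(\Gamma,T)$ has capacity $g^{1/9}$ with $O(1)$ states.*

*Proof:* Regard the addresses as vectors in $\{0,1\}^b$ of a common weight $a$. Choose $k$ with $2^k\ge g^{1/9}$ and $16^k<\sqrt g$. By Chebyshev's inequality, a pairwise independent function $h:\{0,1\}^b\to\{0,1\}^{2k}$ misses a given value on the addresses with probability at most $4^k/\sqrt g$. Hence some $h$ of circuit size $O(b)$ attains every value on them. Let $h'$ denote its first $k$ bits.

Give the vertices $u$ of $G$ readers whose addresses $y_u$ have distinct values under $h'$. Replace each edge by two opposite arcs. Give the arc $(u,v)$ a reader whose address has hash $(h'(y_u),h'(y_v))$.

The bus holds three vectors $y_1,y_2,y_3$, with one bit of each per wire. It checks that all three have weight $a$ and that

$$h(y_3)=(h'(y_1),h'(y_2)).$$

Each reader holds three bits. Its $i$th bit may be 1 only if $y_i$ is 1 on every wire of its address, which means that $y_i$ equals the address. Setting the bit to 0 has weight 1. Setting it to 1 has weight $A=8^{b+1}$ in the following cases, and weight 0 otherwise:

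- $i=1$, and the reader represents a vertex $u$ with $x_u=1$;
- $i=2$, and it represents a vertex $v$ with $x_v=0$;
- $i=3$, and it represents an arc.

For each $i$, at most one reader can set its $i$th bit. The assignments of weight $A^3$ correspond exactly to the arcs from a 1 to a 0, of which there are $\mathrm{cut}_G(x)$. All others together weigh at most $8^b\cdot7A^2<A^3$. Take $\Lambda=A^3$. $\square$

### 4.4 Many Separate Routers

A *router* is a list of $s$ pairwise intersecting connected sets, again called wires, with congestion at most $C_0=2\cdot10^6$. One wire must contain a terminal. Moreover, whenever $|Z|<s$, every wire avoiding $Z$ must lie in a heavy component of $\Gamma-Z$. A router is a bus, because any two of its wires already meet.

**Lemma 8** *If there is no fan, then $\Gamma$ contains $g$ vertex-disjoint routers.*

The proof is in Appendix A. We now need to make the routers agree on a selection. Each connection between them will compare just one coordinate of a codeword, and the distance of the code will restore the coordinates that were not compared.

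**Lemma 9** *Consider a hypergraph with at most $2^{k/50}$ nodes, possibly with repeated hyperedges, in which every bipartition is crossed by at least $48k$ hyperedges. Its hyperedges can be colored with $1,\dots,k$ so that the following holds. Suppose each node holds a word from a binary code of length $k$ and distance at least $k/4$. If the nodes of each hyperedge agree in the coordinate given by its color, then all nodes hold the same word.*

*Proof:* We first show that if each hyperedge is retained independently with probability $1/k$, then some fixed pair of nodes is connected with probability at least $7/8$. The argument adapts the sampling lemma of Karger, Klein, and Tarjan (1995).

Discard hyperedges with only one node, and let $E$ be the rest. Every node has degree at least $48k$. Fix distinct nodes $u_e,v_e$ in each $e\in E$. Draw independent samples $E_1,E_2$, each at rate $1/(2k)$.

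The number of components formed by $E_1$ that contain a hyperedge is at most

$$\sum_{e\in E_1}\frac1{\deg_{E_1}(u_e)}.$$

By symmetry among the hyperedges at $u_e$, each $e\in E$ contributes at most $1/(48k)$ in expectation.

Reveal $E_2$ one hyperedge at a time. Call $e$ *open* if, just before its turn, $u_e$ and $v_e$ are both covered by $E_1$ but are not yet connected. An open hyperedge belongs to $E_2$ with probability $1/(2k)$, and it then merges two of the components just counted. The expected number of open hyperedges is therefore at most $|E|/24$. Some $e$ is open with probability at most $1/24$. Its two nodes end up disconnected with probability at most $1/24+2\exp(-24)<1/8$, as required.

Merge this pair and repeat. Merging preserves the cut assumption, so we obtain a fixed sequence of merges ending in one node.

Now color the hyperedges independently and uniformly. At any merge, each color connects the two merged nodes, in the hypergraph at that stage, with probability at least $7/8$. These events are increasing functions of disjoint color classes. They are therefore negatively associated and obey Hoeffding's bound (Dubhashi & Ranjan, 1998). The probability that at least $k/4$ colors fail is at most $\exp(-k/32)$. By a union bound, some coloring has fewer than $k/4$ failing colors at every merge.

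Under this coloring, assume inductively that the words agree within each merged node. The words of the next pair agree in every coordinate whose color connects them. They differ in fewer than $k/4$ coordinates, so they are equal. $\square$

*Proof of Theorem 5:* By Lemmas 7 and 8, we may assume that there are $g$ disjoint routers. Put $k=\lfloor s/(48C_0)\rfloor$, and keep $m=\lfloor2^{k/50}\rfloor$ of them. Choose one vertex of each wire as its *port*.

A set $Z$ of fewer than $48k$ vertices misses some wire of every router. By (1), a heavy component of $\Gamma-Z$ contains more than half of $T$, so there is only one. Menger's theorem now gives $48k$ disjoint paths between the ports of any two routers.

Add a new node for each router, adjacent to its ports. We use the reduction lemma of Hind and Oellermann (1996; see also Chekuri & Korula, 2014). Suppose every two distinguished nodes are joined by $t$ paths that share no edge and no undistinguished vertex. Then each edge between undistinguished vertices can be either deleted or contracted while preserving this property.

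Applying the lemma repeatedly produces disjoint connected subsets of $\Gamma$. Regard each subset containing a port as a hyperedge on the routers whose ports it contains. Every bipartition of the routers is crossed by at least $48k$ hyperedges. Color them by Lemma 9.

A pairwise independent function $h:\{0,1\}^k\to\{0,1\}^k$ maps two given inputs to distance less than $k/4$ with probability at most $\exp(-k/8)$. Hence some $h$ of circuit size $O(k)$ maps the first $3m$ inputs to words at pairwise distance at least $k/4$.

Number the at most $3m$ arcs of $G$. Each router takes an arc number $j$ as its circuit input and computes $h(j)$. Each hyperedge holds one bit. At each of its ports, this bit must equal the coordinate of $h(j)$ given by its color. By Lemma 9, all routers choose the same $j$, and each $j$ gives exactly one valid state assignment.

Assign a router to each vertex $u$ of $G$. It computes whether the selected arc leaves $u$ or enters $u$, using six comparisons. Its terminal requires $x_u=1$ in the first case and $x_u=0$ in the second. Each router evaluates $O(s)$ gates, so $O(1)$ states suffice, and $F(x)=\mathrm{cut}_G(x)$. $\square$

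## 5. Conclusion

Treewidth and linkage together bound the cost of approximating MAP. With sufficiently many states, and under the stated hypothesis on 3SAT, this bound is optimal for every structure up to a polynomial in the exponent. In particular, elimination with pruning gives a quasi-polynomial approximation on every such family for which any algorithm does.

Several questions remain. Our constant $d_0$ is very large, and the lower bound does not cover binary variables. The polynomials in the two exponents are far apart. Finally, the lower bound concerns the MAP value, and we have not characterized the structures on which exact MAP is tractable.

## Appendix A. Proof of Lemma 8

Assume that there is no fan. We first divide $\Gamma$ into $g$ regions. We then fix a region, assume that it contains no router, and find well-connected pieces in it, called cells. Finally, we join nested cells to build a router after all.

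The cells are a form of well-linked decomposition, and the recursion is inspired by the splitting of clusters in Chuzhoy (2016). Here we must ensure that neither the congestion nor the loss of connectivity grows with the depth of the recursion.

### A.1 Regions

The absence of a fan has two consequences.

**(F1)** *If $|X|\le g^{1/100}$, then fewer than $g$ disjoint connected sets outside $X$ can each contain a terminal and have at least $\sigma$ neighbors in $X$.*

Each such set has at least $g$ subsets of neighbors, so we could assign distinct ones greedily.

**(F2)** *If $U$ has at most $|T|/2$ terminals and $|\partial U|\le g^{1/100}$, then it has fewer than $g$ heavy components. Its light components contain fewer than $2gq$ terminals in total.*

The first statement follows from (1) and (F1). Among components containing terminals, fewer than $g$ have at least $\sigma$ neighbors. The others have fewer than $g$ distinct neighborhoods, and the union of those with a given neighborhood is light by (1).

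Suppose $U$ contains $\tau$ terminals. A *balanced separator* of $U$ is a subset whose deletion leaves at most $2\tau/3$ terminals in each component of $\Gamma[U]$. If it has at most $\tau/100$ vertices, the components can be grouped into two parts with at least $\tau/4$ terminals each. Thus $j$ rounds of splitting, with separators of size $p$, give $2^j$ pairwise nonadjacent parts. Each has at least $\tau/4^j$ terminals and at most $jp$ neighbors in $U$.

Every subset of $\Gamma$ has a balanced separator of size at most the treewidth plus one. Splitting $\Gamma$ for $\sigma$ rounds gives $g$ disjoint *regions*. Each has between $|T|/g^2$ and $|T|/2$ terminals, and at most $\sigma(g^{1/200}+1)$ neighbors. Fix a region $R$, and suppose that it contains no router.

We use the polynomial grid theorem in its form for tangles (Chekuri & Chuzhoy, 2016; Kawarabayashi, Thomas, & Wollan, 2020). It gives a polynomial $p=p(s)$ with the following property. If $U$ has no balanced separator of size at most $p$, then $\Gamma[U]$ contains a wall with $s$ rows and $s$ columns. Moreover, for $|Z|<s$, every union of a row and a column that avoids $Z$ lies in the component of $\Gamma[U]-Z$ holding more than two thirds of the terminals of $U$.

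If $U\subseteq R$ has at least $gq$ terminals, the unions of row $i$ and column $i$ form a router once one of them is extended to a terminal. Therefore:

**(F3)** *Every subset of $R$ with at least $gq$ terminals has a balanced separator of size at most $p$.*

We also have a stronger local form of (F1).

**(F4)** *If $X\subseteq R$, then at most $|X|^2$ disjoint heavy connected subsets of $R\setminus X$ can each have at least $\sigma$ neighbors in $X$.*

Otherwise, reserve sets for pairs of vertices of $X$, as in Lemma 6. Some set is not reserved, so $\sigma$ of its neighbors are pairwise joined by distinct reserved sets. For each of these vertices, form a wire from the vertex and the sets joining it to the others. The wires are heavy, intersect pairwise, and have congestion 2. Repeating each at most $\lceil s/\sigma\rceil$ times gives a router.

### A.2 Cells

Put $P=ps$. A *cell* is a triple $(D,B,O)$ of disjoint vertex sets such that

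$$D\cup B\subseteq R,\qquad\partial D\subseteq B\cup O,\qquad|B|\le p\sigma,\qquad|O|\le2\sigma,\tag{2}$$

and every separation $(X,Y)$ of $\Gamma[D\cup B]$ satisfies

$$\min\{|B\setminus X|,\,|B\setminus Y|\}\le3|X\cap Y|.\tag{3}$$

Paths of the cell may use the boundary $B$ but not the omitted neighbors $O$. The *mass* of a triple is $|D\cap T|$.

**(F5)** *A triple satisfying (2), of mass $\tau\ge gq$, contains a cell $(D',B',O)$ of mass at least $\tau/(2P^2)$, with $D'\subseteq D$ and $B'\subseteq D\cup B$.*

If $(X,Y)$ violates (3), replace the triple by

$$\bigl(D\setminus Y,\ (B\setminus Y)\cup(X\cap Y),\ O\bigr)$$

and its counterpart with $X$ and $Y$ exchanged. Put $a=|B\setminus Y|$, $b=|B\setminus X|$, and $e=|X\cap Y|<\min\{a,b\}/3$. Then $(a+e)^2+(b+e)^2\le(a+b)^2$, so the sum of squared boundary sizes does not increase. All new boundaries are nonempty. The process therefore ends with at most $P^2$ cells, and loses at most $P^3$ terminals to separators.

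**(F6)** *Consider two lists of $s$ vertices in the boundary of a cell, each with multiplicities at most $\mu$. They can be joined one-to-one by paths in $\Gamma[D\cup B]$ with congestion $4\mu$.*

Give every vertex capacity $4\mu$. For a separation of order $e$, one side, including the separator, contains at most $4\mu e$ members of either list, by (3). The statement follows from the integral max-flow min-cut theorem.

**(F7)** *If a separation $(X,Y)$ of a cell has order $e<s/5$ and $|B\setminus Y|\le3e$, then $D\setminus Y$ is light.*

This set has at most $4e+2\sigma<s$ neighbors, so (1) applies.

*The first cell.* Split $R$ for $\sigma$ rounds using (F3). By (F2), each of the $g$ parts has a component with at least $|T|/(2g^5)$ terminals. By (F1), one such component $U_0$ has fewer than $\sigma$ neighbors outside $R$. Applying (F5) to $(U_0,\partial U_0\cap R,\partial U_0\setminus R)$ gives a cell of mass at least $|T|/(4g^5P^2)$. All cells below have $D\subseteq U_0$.

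*The children of a cell.* There is a polynomial $L=L(s)$ for which the following construction works on every cell $(D,B,O)$ of mass $\tau\ge4gqL$.

Split $D$ for $\lceil\log_2(P^2+8)\rceil$ rounds. Each part has at most $P$ neighbors. Its heavy components each have at least $s-\sigma$ neighbors in $R$, so there are at most $P^2$ of them by (F4). By (F2), one holds at least a fraction $1/(2P^2)$ of the part's terminals. Choose such a component in each part.

By (F4) with $X=\partial D\cap R$, eight of the chosen components have fewer than $\sigma$ neighbors in $R\setminus D$. For each such component $U$, apply (F5) to $(U,\partial U\cap D,\partial U\setminus D)$. We obtain eight cells $(D_i,B_i,O_i)$ of mass at least $\tau/L$, with

$$D_i\cup B_i\subseteq D,\qquad O_i\cap D=\emptyset,\qquad D_i\cap(D_j\cup B_j)=\emptyset\quad(i\ne j).$$

The last property holds because the chosen components are pairwise nonadjacent.

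### A.3 Joining the Children

Let $\Gamma'$ be $\Gamma[D\cup B]$ with all the sets $D_i$ removed. We allow paths consisting of one vertex.

**(F8)** *There is a tree on the eight children such that, for each tree edge $ij$, the graph $\Gamma'$ has at least $s/100$ disjoint paths from $B_i$ to $B_j$.*

Divide the children into two nonempty groups. Suppose fewer than $s/6$ vertices separate their boundaries in $\Gamma'$. Adding the at most $16\sigma$ vertices of the sets $O_i\cap B$ gives a separation of the parent of order less than $s/5$, with the sets $D_i$ of the two groups on opposite sides. Both sides are heavy, contrary to (3) and (F7).

Hence at least $s/6$ disjoint paths join the two groups. One of the at most 16 pairs of children across the division receives at least $s/100$ of them. Such pairs therefore form a connected graph, and we take a spanning tree.

**(F9)** *If $F\subseteq B$ and $|F|\ge s/100$, then $\Gamma'$ has at least $s/8000$ disjoint paths from $F$ to some one $B_i$.*

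Otherwise, fewer than $s/1000$ vertices separate $F$ from all the $B_i$. Adding the sets $O_i\cap B$ gives a separation $(X,Y)$ of order $e<s/500$, with all $D_i$ in $X\setminus Y$ and with $F\subseteq Y$. By (F7) and (3), $|B\setminus X|\le3e$. Then $|F|\le4e<s/100$, a contradiction.

### A.4 Building the Router

Put $\mu=8000$.

**Lemma 10** *Let a cell have mass at least $4gqL^j$, and let $F_1,F_2\subseteq B$ each have at least $s/100$ vertices. Then $\Gamma[D\cup B]$ contains $s$ connected wires and $2^j$ heavy connected sets, called posts, with the following properties.*

1. *Every wire meets every post.*
2. *For $i=1,2$, each wire has a designated vertex in $F_i$, and no vertex is designated more than $\mu$ times for that $i$.*
3. *The wires have congestion at most $9\mu$ on $B$ and at most $219\mu$ on $D$.*
4. *The posts have congestion at most 2.*

*Proof:* For $j=0$, list vertices of $F_1$ and $F_2$ with repetition and apply (F6). By (3), all of $B$ lies in one component of $\Gamma[D\cup B]$. The rest of $D$ is light by (F7), so this component is heavy. It is the post.

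For $j>0$, take the eight children and the tree from (F8). Attach each of $F_1,F_2$ to a child by (F9). A tree on eight nodes has at least five nodes of degree at most two. At least three of these receive neither attachment, and two of the three are nonadjacent. Call these two children *active*.

Apply the induction hypothesis to each active child. Its two boundary sets are the endpoints of the paths on its incident tree edges. If it is a leaf, use the same set twice and ignore the second designation.

We now assign a *bundle* of $s$ paths to each of the seven tree edges and to the two attachments. At an edge incident to an active child, take for each of its wires the path ending at the designated vertex. Elsewhere, repeat the available paths as evenly as possible. The active children are nonadjacent, so these choices do not conflict. Each bundle has congestion at most $\mu$.

In each of the six inactive children, choose one incident bundle and join its endpoints to those of each other incident bundle by (F6). Since the bundles are arranged in a tree, these one-to-one connections assemble them into $s$ wires. Each contains one path of every bundle and one wire of each active child. Take as posts those of both active children. Properties 1 and 2 follow.

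On $B$, only the nine bundles contribute congestion. On the set $D_i$ of an active child, only that child's wires contribute. At any other vertex of $D$, the bundles contribute at most $9\mu$, the inactive children at most $6\cdot8\cdot4\mu$, and the boundaries of the active children at most $18\mu$. The total is $219\mu$, which proves property 3.

Finally, each post lies in the set $D$ of the cell one level above it. Those sets are pairwise disjoint, and each contains two posts. This proves property 4. $\square$

Take $j=\lceil\log_2s\rceil$. Since $L^j=2^{O(\log^2s)}$ and $|T|\ge2^sq\ge g^{20000}q$, the first cell has enough mass. By (1), its boundary has at least $s-2\sigma$ vertices, so we can apply Lemma 10 with $F_1=F_2=B$.

Add a different post to each wire. We obtain $s$ heavy, connected, pairwise intersecting subsets of $R$ with congestion at most $219\mu+2\le C_0$. They form a router, contrary to our assumption. Every region therefore contains a router, and Lemma 8 follows. $\square$
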